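# Explorable Uncertainty in Scheduling with Unknown Testing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job is either run untested for the duration of a known upper limit, or tested first and then executed in a possibly shorter time. Albers and Eckl let the testing times differ between jobs, but assume that they are announced in advance. We ask what can be achieved if they are not. We consider a single machine with preemption, on which a test may be abandoned in favor of an untested run, and determine the optimal competitive ratios for the sum of completion times. In the deterministic case we find the optimal ratio for every number of jobs. It converges to $c^*\approx 2.6411$, the root of $(2c/(c-2))^{c/(c+2)}=(c+4)/2$. In the randomized case the optimal ratio over all instance sizes is $2e^2/(e^2-1)\approx 2.3130$, with or without job weights. Both values exceed ratios that are achievable with announced testing times. Our deterministic algorithm also has the optimal ratio for the makespan.

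## 1 Introduction

Explorable uncertainty describes optimization problems in which missing information can be bought. In the scheduling model of Dürr et al. [4], the price is machine time: a test of unit length reveals how quickly a job can be executed. Albers and Eckl [1] pointed out that real tests vary in length and gave every job its own testing time.

This step raises a question that does not arise for unit tests. If testing times vary, how does the scheduler know them? A user survey lasts until enough answers have arrived. The duration of a database query depends on the state of a remote server. An optimizer applied to a piece of code may stop after a second or after a day. In each case one can start the test and give it up if it takes too long.

The preemptive algorithm of [1], Golden Round Robin, suggests that little might be lost. It consults the testing times only once, to select the jobs to be tested, and afterwards treats all durations as unknown. On the other hand, the preemptive lower bound of [1] explicitly forbids retracting a testing decision. We hide the testing times, allow retraction, and determine the resulting competitive ratios exactly.

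### 1.1 Problem Statement

There are $n$ jobs, all available at time $0$ on one machine. Job $j$ has an upper limit $u_j>0$, a testing time $t_j\ge0$ and a processing time $p_j\in[0,u_j]$. It is finished once it has been run untested for $u_j$ time units, or once it has been tested for $t_j$ and then executed for $p_j$ time units. Finished jobs receive no further work.

The algorithm initially knows only $n$ and the upper limits. It learns $t_j$ and $p_j$ when the test of $j$ ends. All operations may be preempted and resumed, and the machine may be shared at rates that sum to at most one, as in Round Robin. A job whose test is incomplete may still be run untested. Without this option no finite ratio is possible even for one job, because $t_j+p_j$ can be arbitrarily small or arbitrarily large.

Our main objective is the sum of completion times $\sum_jC_j$. Put $s_j=t_j+p_j$ and $\rho_j=\min(u_j,s_j)$. An offline optimum processes the jobs in order of non-decreasing $\rho_j$, so

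$$\mathrm{OPT}=\sum_{j\le k}\min(\rho_j,\rho_k).\tag{1}$$

An algorithm is $c$-competitive if its (expected) cost is at most $c\cdot\mathrm{OPT}$ on every instance. The instance is fixed before any random choices are made.

### 1.2 Related Work

Explorable uncertainty goes back to Kahan [7]. For unit tests and the sum of completion times, Dürr et al. [4] gave a deterministic $2$-competitive and a randomized $1.7453$-competitive algorithm, with lower bounds of $1.8546$ and $1.6257$. Rozhoň [13] found the exact asymptotic ratios for unit tests with a common upper limit, and for the unit case of the obligatory tests introduced by Dogeas et al. [3].

For known non-uniform testing times, Albers and Eckl [1] proved the ratios $4$ (deterministic), $3.3794$ (randomized) and $3.2361$ (deterministic with preemption). These were improved to $2.3166$ deterministically and $2.1523$ with randomization [11]. Buld and Schulz [2] extended both bounds to weighted jobs. All these algorithms use the testing times to decide what to test. We are not aware of earlier work on optional tests of unknown length.

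Two classical problems are special cases of ours. A single job with $p_j=0$ is the ski rental problem, whose optimal ratios are $2$ and $e/(e-1)$ [8, 9]. With $p_j=0$ and very large upper limits we obtain non-clairvoyant scheduling. For that problem, Motwani et al. [12] showed that Round Robin is $2$-competitive and that no algorithm, even a randomized one, has a smaller ratio over all $n$. Kim and Chwa [10] treated weights. Jäger et al. [6] studied non-clairvoyant jobs that are killed and restarted, with no alternative of known length.

### 1.3 Contribution

Applying a ski rental rule to each job and running Round Robin on the result gives the ratios $4$ and $2e/(e-1)\approx3.164$. The lower bound inherited from [12] is $2$. We close both gaps, see Table 1.

**Table 1.** Competitive ratios. The last column assumes that tests can be preempted and abandoned.

| Objective | Known testing times (upper bound) | Unknown testing times (optimal) |
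|---|---|---|
| $\sum C_j$, deterministic | $2.3166$ [11] | $c^*\approx2.6411$ |
| $\sum C_j$, randomized | $2.1523$ [11] | $2e^2/(e^2-1)\approx2.3130$ |
| $\sum w_jC_j$, randomized | $2.1523$ [2] | $2e^2/(e^2-1)$ |
| $\max C_j$, deterministic | $(1+\sqrt5)/2$ [1] | $2$ (ski rental) |
| $\max C_j$, randomized | $4/3$ [1] | $e/(e-1)$ (ski rental) |

The table shows that knowing the testing times strictly helps in every case. Still, for the sum of completion times our algorithms have smaller ratios than all three algorithms of [1], while using less information.

The deterministic algorithm maintains a budget, which Round Robin fills and abandoned tests drain. It always stays prepared for the instance to end immediately, like the threat-based policies of El-Yaniv et al. [5]. The main work is to show that the budget suffices for arbitrary upper limits.

The randomized algorithm draws one ski rental threshold in the style of [8] and uses it for all jobs. We analyze it through pairwise contributions, as in [1, 11]. Both lower bounds start from the adversaries of [12], which we extend to algorithms that can abandon tests.

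Sections 2 and 3 treat the deterministic and the randomized setting, and Section 4 treats the makespan. Three technical lemmas are proved in the appendix.

## 2 Deterministic Setting

Both of our algorithms use two actions. To *advance* job $j$ means to work on its test and then on its execution. The time spent in this way is the *progress* $x_j$, and the job finishes *regularly* when $x_j=s_j$.

To *fall back* on $j$ means to give it the whole machine for $u_j$ time units. If its test is incomplete, we run it untested. Otherwise we complete its execution, which takes at most $p_j\le u_j$, and idle for the rest of the period. The analysis counts $j$ as finished at the end of the period, which can only overestimate the cost.

### 2.1 The Budgeted Round Robin Algorithm

The algorithm has a parameter $c\ge2$. At time $\tau$, let $A=\sum_j\min(C_j,\tau)$ be the cost incurred so far. The *budget* is

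$$\Phi=c\sum_{j\le k}\min(x_j,x_k)-A .$$

If $\Phi\ge0$ and $x_j\le\rho_j$ for all $j$ at the end, then $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ by (1).

Between the steps of the algorithm, all unfinished jobs have the same progress $a$, called the *level*. Let $N$ be their number and $u$ their smallest upper limit. For $\ell\ge0$, let $P(\ell)$ be the number of finished jobs with progress greater than $\ell$. This function is non-increasing.

Advancing a single job from $a$ to $x$ changes the budget by

$$\int_a^x\big(c(P(\ell)+1)-N\big)\,d\ell.\tag{2}$$

A fallback of length $u$ lowers it by $Nu$. Hence advancing a job with upper limit $u$ to progress $u$, and then falling back on it, costs

$$D=Na+\int_a^uH(N,P(\ell))\,d\ell,\qquad\text{where } H(N,P)=2N-c(P+1).$$

The algorithm attempts this as soon as it can afford it.

> **Algorithm 1: Budgeted Round Robin**
>
> While there are unfinished jobs:
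> 1. If $\Phi\ge D$, *push* an unfinished job $j$ with $u_j=u$: advance it alone until it finishes or $x_j=u$. If it is still unfinished, fall back on it.
> 2. Otherwise, advance all unfinished jobs at equal rates until $\Phi\ge D$ or a job finishes.

To state its ratio, put $\theta=c/2-1$. For integers $N\ge1$ and $P\ge0$ define

$$g(N,P)=\theta(N+1)+1+cP,\qquad G(N,P)=N\,g(N,P)=c\Big(\tfrac{N(N+1)}2+NP\Big)-N^2 .$$

During Step 2 the budget grows at the rate $d\Phi/da=G(N,P(a))>0$. Further, let $\kappa(1,P)=1$ and

$$\kappa(N,P)=N+\Big(1-\frac1{g(N-1,P+1)}\Big)\kappa(N-1,P+1)\quad\text{for }N\ge2,$$

and put

$$\psi(N,P)=\frac{G(N,P)}{\kappa(N,P)}-1 .$$

Informally, $\psi(N,P)$ is the largest value of $a/(u-a)$ from which the algorithm can continue with an empty budget, when all upper limits equal $u$ and $P$ jobs have ended in a fallback.

**Lemma 1.** *Let $2\le c\le8/3$. Then $\kappa$ and $\psi$ are non-decreasing in $P$, and $\psi$ is non-increasing in $N$.*

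**Lemma 2.** *For every $n$ there is a unique $c_n\ge2$ at which $\psi(n,0)=0$. For $c\ge2$ we have $\psi(n,0)\ge0$ if and only if $c\ge c_n$. The sequence $(c_n)$ is non-decreasing and converges to the unique root $c^*>2$ of*

$$\Big(\frac{2c}{c-2}\Big)^{c/(c+2)}=\frac{c+4}2,$$

*and $c^*<8/3$.*

The proofs are in Appendices A.1 and A.2. The first values are $c_1=2$, $c_2=(17+\sqrt{97})/12\approx2.2374$ and $c_3\approx2.3506$. The limit is $c^*\approx2.6411$.

**Theorem 1.** *For $c_n\le c\le8/3$, Budgeted Round Robin is $c$-competitive for the sum of completion times on instances with at most $n$ jobs. In particular, with $c=c^*$ it is $c^*$-competitive on all instances.*

*Proof.* By Lemmas 1 and 2, $\psi(N,P)\ge0$ for all $N\le n$ and $P\ge0$. For $N\ge2$ we have the identities

$$G(N-1,P+1)=G(N,P)+H(N,P)-1,\tag{3}$$

$$\kappa(N,P)\big(\psi(N-1,P+1)-\psi(N,P)\big)=N\psi(N-1,P+1)+H(N,P).\tag{4}$$

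The first follows by expanding $G$. For the second, mark values at $(N-1,P+1)$ with a prime. The recursion gives $\kappa(1+\psi')=N(1+\psi')+G'-(N-1)$. Subtract $\kappa(1+\psi)=G$ and apply (3).

From now on, $P$ inside an integral stands for $P(\ell)$, and we omit $d\ell$. For $0\le v\le u$ let

$$I(v)=\int_v^u\psi(N,P)-v,\qquad J(v)=\int_v^u\psi(N-1,P+1)-v,$$

where $J$ is used only if $N\ge2$. We show that the following invariants hold outside of pushes, as long as $N\ge1$.

- **(a)** $a\le u$.
- **(b)** There is $v\in[0,a]$ with $I(v)\ge0$ and $\Phi\ge\int_v^aG(N,P)$. In particular, $\Phi\ge0$.
- **(c)** If $N\ge2$, then $J(a)\ge0$.

They hold initially with $v=a=0$. The next lemma turns the condition $I(v)\ge0$ into a bound on the budget.

**Lemma 3 (Budget Lemma).** *Let $N\ge2$, and let $P'$ be an integer-valued step function with $P\le P'\le P+1$. Let $v\le w\le u$ satisfy $I(v)\ge0$ and $\int_w^u\psi(N-1,P')=w$. Then*

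$$\int_v^wG(N,P)\ \ge\ \int_w^u\kappa(N,P)\big(\psi(N-1,P')-\psi(N,P)\big),$$

*and the integrand on the right is non-negative.*

*Proof of Lemma 3.* Non-negativity follows from Lemma 1. The two assumptions give

$$\int_v^w\big(1+\psi(N,P)\big)=I(v)+w-\int_w^u\psi(N,P)\ \ge\ \int_w^u\big(\psi(N-1,P')-\psi(N,P)\big).$$

Multiply by $\kappa(N,P(w))$. Since $\kappa(N,P(\ell))$ is non-increasing in $\ell$, this constant is at most $\kappa(N,P(\ell))$ on $[v,w]$ and at least $\kappa(N,P(\ell))$ on $[w,u]$. The claim follows from $G=\kappa(1+\psi)$. ∎

We now go through the possible events. Simultaneous completions are handled one at a time. When a job finishes, $u$ can only grow. This preserves (a), and it can only increase $I$ and $J$ because $\psi\ge0$. It therefore suffices to verify (b) and (c) with the old value of $u$.

*Case 1: the level rises in Step 2.* Invariant (b) is preserved with the same $v$, since $d\Phi/da=G(N,P(a))$.

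Let $N\ge2$. The function $J$ is continuous and $J(u)<0$. Suppose the level reaches a point with $J(a)=0$. Then (b), Lemma 3 with $w=a$ and $P'=P+1$, and (4) give

$$\Phi\ge\int_a^u\big(N\psi(N-1,P+1)+H(N,P)\big)=Na+\int_a^uH(N,P)=D.$$

So Step 2 stops at this point at the latest, and (a) and (c) are preserved.

Let $N=1$, so that $G=1+\psi$. If the level reaches $u$, then (b) gives $\Phi\ge u+I(v)\ge u=D$. Hence (a) is preserved.

*Case 2: a job finishes regularly with progress $x\in[a,u]$.* This includes completions in Step 2, where $x=a$. The new budget is

$$\Phi'=\Phi+\int_a^x\big(c(P+1)-N\big).$$

If $x=a$, then $\Phi'=\Phi\ge0$. Otherwise the job was pushed. The expression is concave in $x$, equals $\Phi\ge0$ at $x=a$, and equals $\Phi-D+Nu\ge0$ at $x=u$. So again $\Phi'\ge0$. If $N=1$, the schedule is complete.

Let $N\ge2$. The new function $P'$ equals $P+1$ on $[0,x)$ and $P$ elsewhere. Invariant (c) persists by Lemma 1. For (b), put

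$$F(w)=\int_w^u\psi(N-1,P')-w.$$

If $F(a)\ge0$, we take $a$ as the new $v$. Otherwise $F(v)\ge I(v)\ge0$ yields some $w\in[v,a)$ with $F(w)=0$. Apply Lemma 3, discard the integral over $[x,u]$, and use (4) and $\psi\ge0$ on $[w,x)$. This gives $\int_v^wG(N,P)\ge\int_w^xH(N,P)$. Consequently,

$$\begin{aligned}\Phi'&\ge\int_w^xH(N,P)+\int_w^aG(N,P)+\int_a^x\big(c(P+1)-N\big)\\&=\int_w^a\big(G(N,P)+H(N,P)\big)+N(x-a)\ \ge\ \int_w^aG(N-1,P'),\end{aligned}$$

where the last step uses (3). So (b) holds with $w$ as the new $v$.

*Case 3: a push ends in a fallback.* The new budget is $\Phi-D\ge0$, and $P$ grows by one on $[0,u)$. If $N\ge2$, the new value of $I(a)$ is at least the old value of $J(a)$, which is non-negative. Thus (b) holds with $v=a$. Invariant (c) persists by Lemma 1.

Every step either finishes a job or is followed by a push, so the algorithm terminates. By (a), no job is advanced beyond its upper limit, so $x_j\le\rho_j$ for all $j$. The final budget is non-negative, and the theorem follows. ∎

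### 2.2 A Matching Lower Bound

An arbitrary algorithm may test jobs unevenly, abandon tests early, or interleave tests with partial untested runs. We show that none of this improves the ratio.

**Theorem 2.** *For every $n$, no deterministic algorithm is better than $c_n$-competitive for the sum of completion times on instances with $n$ jobs. This holds even if $u_j=1$ and $p_j=0$ for all $j$.*

*Proof.* Let $c=c_n$ and consider an $r$-competitive algorithm. Run it on the instance with $u_j=1$, $p_j=0$ and all $t_j>rn(n+1)/2$. Since $\mathrm{OPT}=n(n+1)/2$, no test ends and every job is run untested. Number the jobs so that $C_1\le\dots\le C_n$, and put $C_0=0$ and $N_i=n-i+1$.

Let $x_j^i$ be the testing time that job $j$ has received by time $C_i$. For $\ell\in[0,1)$, let $k_i(\ell)$ be the number of jobs with $x_j^i>\ell$. Counting machine time gives

$$C_i\ge i+\int_0^1k_i(\ell)\,d\ell.\tag{5}$$

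Up to time $C_i$, the algorithm behaves identically on the instance with $t_j=x^i_j+\varepsilon$. Its cost on that instance is at least $A_i$, and by (1) the optimum tends to $O_i$ as $\varepsilon\to0$, where

$$A_i=\sum_{m\le i}N_m(C_m-C_{m-1}),\qquad O_i=\int_0^1\frac{k_i(\ell)(k_i(\ell)+1)}2\,d\ell .$$

Hence $0<A_i\le rO_i$ for all $i$. To conclude $r\ge c$, it suffices to find weights $\nu_i>0$ with $\sum_i\nu_i(A_i-cO_i)\ge0$.

For $0\le i<n$ let $g_i=g(n-i,i)=\frac c2(n+i+1)-(n-i)$. Put $M_{n+1}=0$, and for $1\le i\le n$ define

$$M_i=\prod_{m=1}^{i-1}\Big(1-\frac1{g_m}\Big),\qquad\nu_i=M_i-M_{i+1},\qquad\omega_i=M_iN_i-M_{i+1}N_{i+1}.$$

All $\nu_i$ and $\omega_i$ are positive, with $\sum_i\nu_i=1$ and $\sum_i\omega_i=n$. Unrolling the recursion for $\kappa$ and using $c=c_n$ gives

$$\sum_ii\,\omega_i=\sum_iM_iN_i=\kappa(n,0)=G(n,0)=ng_0.\tag{6}$$

Summation by parts shows $\sum_i\nu_iA_i=\sum_i\omega_iC_i$. By (5), it is therefore enough to prove for each fixed $\ell$, with $k_i=k_i(\ell)$, that

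$$W(k_1,\dots,k_n):=G(n,0)+\sum_{i=1}^n\Big(\omega_ik_i-c\,\nu_i\frac{k_i(k_i+1)}2\Big)\ge0 .$$

For $i<n$ we have $M_i=\nu_ig_i$, and so $\omega_i=\nu_i(n-i)+M_i=\frac c2\nu_i(n+i+1)$. The $i$-th summand then equals

$$\tfrac c2\,\nu_i\,k_i(n+i-k_i).\tag{7}$$

Let $q=n-k_n$ be the number of jobs whose total testing time is at most $\ell$. Jobs $1,\dots,i$ receive no work after $C_i$, so $k_i\ge k_i':=\max(i-q,0)$, with equality for $i=n$. Replacing $k_i$ by $k_i'$ lowers (7) by $\frac c2\nu_i(k_i-k_i')(n+i-k_i-k_i')\ge0$. Summing by parts once more, we obtain

$$W(k_1,\dots,k_n)\ \ge\ W_q:=W(k_1',\dots,k_n')=G(n,0)+\sum_{i>q}M_i\big(N_i-c(i-q)\big).$$

Expression (7) has the same value at $k_i=i$ and at $k_i=n$. Hence

$$W_0=W(n,\dots,n)=G(n,0)+n^2-c\,\frac{n(n+1)}2=0 .$$

Finally, $W_q-W_{q-1}=c\sum_{i\ge q}M_i-M_qN_q$ for $1\le q\le n$. The following lemma, proved in Appendix A.3, shows that these differences are non-negative.

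**Lemma 4.** *For $c=c_n$ and $1\le q\le n$ we have $c\sum_{i\ge q}M_i\ge M_qN_q$.*

Thus $W_q\ge0$ for all $q$, which proves the theorem. ∎

## 3 Randomized Setting

Randomization lets us hide the moment at which a test is abandoned, and no budget is needed. We allow known weights $w_j>0$ and minimize $\sum_jw_jC_j$. Let $R=2e^2/(e^2-1)$.

> **Algorithm 2: Randomized Round Robin**
>
> 1. Draw a single $\xi\in[0,1]$ with density $f(x)=2e^{2x}/(e^2-1)$.
> 2. Advance all unfinished jobs at rates proportional to their weights.
> 3. Whenever an unfinished job $j$ reaches $x_j=\xi u_j$, interrupt Step 2 and fall back on $j$. Break ties arbitrarily.

Because the threshold is shared, any two jobs together behave like one ski rental instance in which renting costs twice as much.

**Theorem 3.** *Randomized Round Robin is $R$-competitive for the weighted sum of completion times.*

*Proof.* Let $d(k,j)$ be the time spent on $k$ up to the completion of $j$. Then

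$$\mathrm{ALG}=\sum_jw_jd(j,j)+\sum_{j<k}\big(w_jd(k,j)+w_kd(j,k)\big).$$

By Smith's rule [14], the order of non-decreasing $\rho_j/w_j$ is optimal, so

$$\mathrm{OPT}=\sum_jw_j\rho_j+\sum_{j<k}w_jw_k\min\Big(\frac{\rho_j}{w_j},\frac{\rho_k}{w_k}\Big).$$

We compare these sums term by term. The density satisfies $2\Pr[\xi>x]+f(x)=R$ on $[0,1]$. Hence for $\sigma\ge0$ and $\mu>0$,

$$\mathbb E\big[2\min(\sigma,\xi\mu)+\mu\mathbf 1_{\xi\mu<\sigma}\big]=\mu\int_0^{\min(\sigma/\mu,1)}\big(2\Pr[\xi>x]+f(x)\big)dx=R\min(\sigma,\mu).\tag{8}$$

Since $d(j,j)=\min(s_j,\xi u_j)+u_j\mathbf 1_{\xi u_j<s_j}$, we get $\mathbb E[d(j,j)]\le R\rho_j$.

For $j\ne k$, put $\sigma=\min(s_j/w_j,s_k/w_k)$ and $\mu=\min(u_j/w_j,u_k/w_k)$. While both jobs are unfinished, $x_j/w_j=x_k/w_k$. The first of them finishes when this common value is $\min(\sigma,\xi\mu)$. Almost surely, it finishes by a fallback exactly if $\xi\mu<\sigma$, and then its upper limit is $\mu$ times its weight. Therefore

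$$w_jd(k,j)+w_kd(j,k)=w_jw_k\big(2\min(\sigma,\xi\mu)+\mu\mathbf 1_{\xi\mu<\sigma}\big).$$

By (8), the expectation is $R\,w_jw_k\min(\rho_j/w_j,\rho_k/w_k)$. ∎

**Theorem 4.** *For $r<R$, no randomized algorithm is $r$-competitive for the sum of completion times for all $n$. This holds even if $w_j=u_j=1$ and $p_j=0$ for all $j$.*

*Proof.* Draw the testing times independently from the exponential distribution with mean $1$. By (1),

$$\mathbb E[\mathrm{OPT}]=n(1-e^{-1})+\binom n2\frac{1-e^{-2}}2 .$$

Fix a deterministic algorithm and an index $i$. Let $T_i$ be the time of the $i$-th completion, which we may assume to be almost surely finite. Let $X_j$ be the testing time that $j$ has received by $T_i$, and let $K_j\in\{0,1\}$ indicate whether its test has ended by $T_i$. At least $i-\sum_jK_j$ jobs have been run untested, so

$$T_i\ge i+\sum_j(X_j-K_j).$$

Fix all testing times except $t_j$. Let $z$ be the testing time that $j$ would receive up to the $i$-th completion if its test never ended. If $t_j>z$, then $X_j=z$ and $K_j=0$. If $t_j<z$, then $X_j=t_j$ and $K_j=1$. Both $X_j$ and $K_j$ thus have conditional expectation $1-e^{-z}$.

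It follows that $\mathbb E[T_i]\ge i$ and $\mathbb E[\mathrm{ALG}]\ge n(n+1)/2$. By averaging, the same bound holds for randomized algorithms. An $r$-competitive algorithm therefore has $r\ge n(n+1)/(2\,\mathbb E[\mathrm{OPT}])$, which tends to $2/(1-e^{-2})=R$. ∎

## 4 Minimizing the Makespan

For the makespan the optimum is $\sum_j\rho_j$, and the problem splits into one ski rental instance per job. The optimal ratios are the classical ones [8, 9]. We record them because they show that Budgeted Round Robin is optimal for both objectives at once.

**Theorem 5.** *Under the assumptions of Theorem 1, Budgeted Round Robin is $2$-competitive for the makespan. Algorithm 2 with the density $e^x/(e-1)$ in place of $f$ is $e/(e-1)$-competitive for the makespan. These ratios are optimal for deterministic and randomized algorithms, respectively.*

*Proof.* Budgeted Round Robin spends either $s_j=\rho_j$ or $2u_j=2\rho_j$ time units on job $j$. For the modified density, $\Pr[\xi>x]+e^x/(e-1)=e/(e-1)$. The computation in (8) then gives $\mathbb E[d(j,j)]=\frac e{e-1}\rho_j$.

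For $n=1$ the two objectives coincide, so the lower bounds follow from Theorem 2 and the proof of Theorem 4. ∎

## 5 Conclusion

We determined the optimal competitive ratios for scheduling on one machine with tests of unknown length that can be preempted and abandoned. For the sum of completion times they are $c^*\approx2.6411$ and $2e^2/(e^2-1)\approx2.3130$. In both cases equal upper limits are already the hardest, and the optimal algorithms make no use of the processing time that a test reveals.

Several questions remain open. We do not know whether $c^*$ can be achieved deterministically with weights, or what the optimal randomized ratio is for a fixed $n\ge2$. It would also be interesting to study parallel machines, and testing times that are known only up to a given factor, which would connect our model with that of [1].

## References

1. S. Albers, A. Eckl: Explorable uncertainty in scheduling with non-uniform testing times. WAOA 2020. arXiv:2009.13316.
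2. F. Buld, A. S. Schulz: Scheduling with testing: competitive algorithms for minimizing the total weighted completion time in the adversarial model. arXiv:2606.25166.
3. K. Dogeas, T. Erlebach, Y.-C. Liang: Scheduling with obligatory tests. ESA 2024. arXiv:2406.16734.
4. C. Dürr, T. Erlebach, N. Megow, J. Meißner: An adversarial model for scheduling with testing. Algorithmica 82 (2020).
5. R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin: Optimal search and one-way trading online algorithms. Algorithmica 30 (2001).
6. S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, P. Warode: Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. IPCO 2023.
7. S. Kahan: A model for data in motion. STOC 1991.
8. A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki: Competitive randomized algorithms for nonuniform problems. Algorithmica 11 (1994).
9. A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator: Competitive snoopy caching. Algorithmica 3 (1988).
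10. J.-H. Kim, K.-Y. Chwa: Non-clairvoyant scheduling for weighted flow time. Information Processing Letters 87 (2003).
11. B. Krekelberg, A. H.-H. Liu, F.-H. Liu, P. W. H. Wong, X.-O. Zhang: The power of amortization on minimizing total completion time with explorable uncertainty. arXiv:2503.13357. Preliminary version by the last four authors in WAOA 2023.
12. R. Motwani, S. Phillips, E. Torng: Nonclairvoyant scheduling. Theoretical Computer Science 130 (1994).
13. V. Rozhoň: Test or run? Scheduling jobs of unknown length. arXiv:2608.30911.
14. W. E. Smith: Various optimizers for single-stage production. Naval Research Logistics Quarterly 3 (1956).

## A Proofs

Put $h=c/2+1\ge2$, so that $g(N-1,P+1)=g(N,P)+h$. For a real number $y\ge1$ write $y_k=y+kh$ and

$$\pi_m=\prod_{k=1}^m\Big(1-\frac1{y_k}\Big),\qquad Q_m(y)=\prod_{k=0}^{m-1}\Big(1+\frac{h-1}{y_k}\Big)=\frac{\pi_my_m}y,\qquad S_N(y)=\frac1N\sum_{m=1}^NQ_m(y).$$

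We have $Q_{m+1}-Q_m=(h-1)\pi_m/y$, and therefore

$$Q_m-1=\frac{h-1}y\sum_{i=0}^{m-1}\pi_i.\tag{9}$$

Now let $y=g(N,P)$. Unrolling the recursion for $\kappa$ and summing (9) over $m=1,\dots,N$ gives

$$\kappa(N,P)=\sum_{i=0}^{N-1}(N-i)\pi_i,\qquad S_N(y)=1+\frac{h-1}{1+\psi(N,P)}.\tag{10}$$

### A.1 Proof of Lemma 1

Increasing $P$ increases $y=g(N,P)$. Each $\pi_i$ is non-decreasing in $y$ and each $Q_m$ is non-increasing in $y$. By (10), $\kappa$ and $\psi$ are non-decreasing in $P$.

Since $g(N+1,P)=y+\theta$, it remains to show $S_{N+1}(y+\theta)\ge S_N(y)$. We know that $0\le\theta\le1/3$ and $y\ge\theta(N+1)+1$. Write $Q_m=Q_m(y)$, $Q=Q_{N+1}$ and $S=S_N(y)$. Comparing the products factor by factor,

$$\frac{Q_m(y+\theta)}{Q_m}=\prod_{k=0}^{m-1}\Big(1-\frac{\theta(h-1)}{(y_k+\theta)(y_k+h-1)}\Big)\ge1-\sum_{k=0}^{m-1}\frac{\theta(h-1)}{(y_k+\theta)(y_k+h-1)} .$$

Let $\eta=(1-\theta)/2$. The numbers $y_k+\theta$ and $y_k+h-1$ lie between $y_k-\eta$ and $y_{k+1}-\eta$, and both pairs have the same sum. The product of the first pair is therefore at least $(y_k-\eta)(y_{k+1}-\eta)$. By telescoping, the last sum is at most

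$$\frac{\theta(h-1)m}{(y-\eta)(y_m-\eta)} .$$

Put $\delta=1/(N+3)$. From $\theta\le1/3$ we get $y-\eta\ge\theta(N+3)$, that is, $\theta/(y-\eta)\le\delta$. Moreover, $y_m-\eta\ge y_m-1$ and $Q_m(h-1)/(y_m-1)=Q_m-Q_{m-1}$. Together these yield

$$Q_m(y+\theta)\ge Q_m-\delta m(Q_m-Q_{m-1}).$$

Summing over $m=1,\dots,N+1$, we obtain

$$\begin{aligned}(N+1)S_{N+1}(y+\theta)&\ge NS+Q-\delta\big((N+1)Q-1-NS\big)\\&=(N+1)S+\delta\big(2(Q-1)-3(S-1)\big).\end{aligned}$$

It remains to check that $2(Q-1)\ge3(S-1)$. Summing the identity $Q_{m+1}y_m-Q_my_{m-1}=(2h-1)Q_m$ over $m=1,\dots,N$ gives $(2h-1)NS=Qy_N-(y+h-1)$. Equivalently,

$$(2h-1)N(S-1)=Nh(Q-1)+y(Q-1)-(h-1)(N+1).$$

By (9) and $\pi_i\le1$, we have $y(Q-1)\le(h-1)(N+1)$. Hence $Q-1\ge(2-1/h)(S-1)\ge\frac32(S-1)$. ∎

### A.2 Proof of Lemma 2

Let $y=g(n,0)$, so that $y_k=\frac c2(n+k+1)-(n-k)$. By (10),

$$\frac1{1+\psi(n,0)}=\frac{\kappa(n,0)}{ny}=\sum_{i=0}^{n-1}\Big(1-\frac in\Big)\frac{Q_i}{y_i}.$$

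For $k<n$, the value $y_k$ strictly increases with $c$, while $(h-1)/y_k=1/(n+k+1-2(n-k)/c)$ decreases. So the sum is continuous and strictly decreasing in $c\ge2$, and it tends to $0$ as $c\to\infty$. At $c=2$ its first term is $1$. This proves the claims about $c_n$ for fixed $n$. For $n=2$, the equation $\psi(2,0)=0$ reduces to $6c^2-17c+8=0$.

Now fix $c\in(2,8/3]$ and let $\gamma=(h-1)/h=c/(c+2)$. By (10), $\psi(n,0)\ge0$ is equivalent to $S_n(g(n,0))\le h$. By Lemma 1, the left side is non-decreasing in $n$.

Comparing $\ln Q_m$ with an integral gives $\ln Q_m=\gamma\ln(1+mh/y)+O(1/y)$, uniformly in $m$. Since $y/n\to\theta$ and $\theta+h=c$,

$$\lim_{n\to\infty}S_n(g(n,0))=\int_0^1\Big(1+\frac{hs}\theta\Big)^\gamma ds=\frac{c\,(c/\theta)^\gamma-\theta}{c+1}.$$

As $h(c+1)+\theta=c(c+4)/2$, this limit is at most $h$ if and only if

$$\chi(c):=\frac c{c+2}\ln\frac{2c}{c-2}-\ln\frac{c+4}2\le0 .$$

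For all $c>2$, the inequality $\ln z\le z-1$ gives

$$\chi'(c)=\frac2{(c+2)^2}\ln\frac{2c}{c-2}-\frac2{(c+2)(c-2)}-\frac1{c+4}<0 .$$

Also $\chi(c)\to\infty$ as $c\downarrow2$, and $\chi(8/3)<0$ because $8^4<(10/3)^7$. So $\chi$ has a unique root $c^*>2$, and $c^*<8/3$.

At $c=c^*$ we have $\psi(n,0)\ge0$ for all $n$, hence $c_n\le c^*$. For $2<c<c^*$ we have $\psi(n,0)<0$ for large $n$, hence $c_n\to c^*$. Finally, at $c=c_n$ Lemma 1 gives $\psi(n+1,0)\le0$, so $c_{n+1}\ge c_n$. ∎

### A.3 Proof of Lemma 4

The case $n=1$ is trivial. For $n\ge2$ we have $c\ge c_2=(17+\sqrt{97})/12>\sqrt5$.

Let $y=g_{q-1}$. We use $h\ge2$ and $(1-1/z)^2\ge1-2/z$. For $0\le i<N_q$ they give

$$\frac{M_{q+i}}{M_q}=\prod_{k=1}^i\Big(1-\frac1{y+kh}\Big)\ge\prod_{k=1}^i\sqrt{\frac{y+2k-2}{y+2k}}=\sqrt{\frac y{y+2i}}.\tag{11}$$

The right side is convex in $i$.

First take $q=1$. The weights $1-i/n$ for $0\le i<n$ sum to $(n+1)/2$, and the weighted mean of $i$ is $(n-1)/3$. By (6), (11) and Jensen's inequality,

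$$g_0=\sum_{i=0}^{n-1}\Big(1-\frac in\Big)M_{i+1}\ge\frac{n+1}2\sqrt{\frac{g_0}{g_0+2(n-1)/3}} .$$

Thus $g_0(g_0+2n/3)\ge n^2/4$, which forces $g_0\ge n/4$.

For general $q$ it follows that $y\ge g_0\ge N_q/4$. Applying Jensen's inequality to (11) with equal weights, we conclude

$$\frac1{N_q}\sum_{i=0}^{N_q-1}\frac{M_{q+i}}{M_q}\ge\sqrt{\frac y{y+N_q-1}}\ge\frac1{\sqrt5}>\frac1c .\qquad∎$$
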